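# Minimax Observation Time for Learning Network Structure From Point Process Data With Arbitrarily Time-Varying Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gao, Zhang, and Zhou proved that the signed network of a log-linear multivariate point process can be recovered consistently when the number $V$ of nodes is fixed, the coefficients are constant in time, and the time-lag and shape-function are known. This paper removes these restrictions and determines what their removal costs. Baselines and connection strengths may be arbitrary measurable functions of time, subject only to size constraints, and every edge may have its own unknown lag and shape. If all edges have strength at least $\theta$, the minimax observation time for exact recovery is $\exp\{\Theta(1/\theta)\}\log V$. The minimax error for estimating connection strengths from a record of length $T$ is of exact order $1/\log(T/\log V)$. An explicit log-ratio of weighted event counts attains both bounds. The exponential cost persists, up to logarithmic factors in the exponent, when the baselines are uniformly bounded.**

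***Index Terms*— Conditional intensity function, Hilbert transform, minimax lower bound, multivariate counting process, network structure, non-stationarity.**

## I. Introduction

Simultaneous records of event times are collected from neuronal ensembles, communication systems, and markets. Given counting processes $N_1,\dots,N_V$ on $[0,T]$, one wishes to decide for each ordered pair $(j,i)$ whether node $j$ excites node $i$, inhibits it, or has no direct effect on it. Gao, Zhang, and Zhou [1] studied this question for the conditional intensity functions (CIFs)

$$\lambda_i(t)=\exp\Big\{\beta_{0;i}+\sum_{j}\beta_{j,i}\,g\big(N_j((t-\phi,t])/\phi\big)\Big\},\tag{1}$$

with a known bounded shape-function $g$ and a known lag $\phi$. Their main result [1, Theorems 6–7, Corollary 1] is that, for fixed $V$, a penalized M-estimator is $\sqrt T$-consistent and recovers the signed network as $T\to\infty$. Learning under an acyclicity constraint is developed in [2].

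The proof in [1] uses the regeneration that occurs when all nodes have been silent for a time $\phi$, so it needs coefficients that do not change. In recordings, however, baselines fluctuate, and shared fluctuations can imitate connections.

Two lines of work address parts of this difficulty. (a) For large networks, [3] gives Lasso oracle inequalities, and Linkerhägner et al. [4] show that time of order $\log V$ is necessary and sufficient for stationary linear Hawkes networks with sparse, weak couplings. (b) For changing backgrounds, Cai, Zhang, and Guan [5] prove selection consistency using spline approximations of the baselines, and [6] studies the bias caused by a shared background. Jung and Lee [8] exhibit a common-input process with the same second-order structure as a Hawkes process.

The work closest to ours is that of Mossel and Sridhar [7]. They recover the undirected graph of a non-stationary linear Hawkes process in time $\log^{100}V$, assuming bounded degrees, stability, and Lipschitz log-baselines. Their model is not nested with (1). None of these papers determines how the required time depends on the edge strength when the background is unrestricted in its speed of variation.

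For the extension of (1) to arbitrary measurable coefficients, we obtain the following.

(i) The directed, signed network is recovered with probability $1-\delta$ once $T\ge e^{C/\theta}\log(V/\delta)$ (Theorem 1 and Corollary 1). No smoothness, contraction, or incoherence condition is needed, and lags and shapes are unknown.

(ii) No method succeeds when $T\le e^{c/\theta}\log V$, even for networks of disjoint edges with known lag and shape (Theorem 2). This identifies the minimax observation time and the minimax estimation rate (Corollary 2).

(iii) For uniformly bounded log-baselines, the required time is still $\exp\{\theta^{-1+o(1)}\}\log V$ (Theorem 3).

Several ingredients have earlier sources. Comparing counts on the two sides of an intensity jump is the idea of [7]. Detecting a jump through the logarithmic divergence of a conjugate kernel goes back to Lukács [9]. The lower bounds use the dyadic decomposition familiar from triangular truncation [10], log-Gaussian Cox processes [11] of cascade type [12], moment-matching priors as in [13], and a pointwise form of an inequality of Nevai and Totik [14].

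Section II gives the model, and Section III studies the statistic on which the method rests. Section IV states the main results, and Section V discusses their limits. Conditions and proofs are in the Appendix.

## II. Statistical Model With Time-Varying Coefficients

Let $\mathcal V=\{1,\dots,V\}$ with $V\ge2$, and start from an empty history. We consider the predictable CIFs

$$\lambda_i(t)=\exp\Big\{\beta_{0;i}(t)+\sum_{j\in\mathcal V}\beta_{j,i}(t)\,G_{j,i}\big(N_j([t-\phi_{j,i},t))\big)\Big\},\qquad 0\le t\le T.\tag{2}$$

All components are unknown.

**Baselines.** Each $\beta_{0;i}$ is measurable. Condition A1 bounds only a time average of $\exp(3|\beta_{0;i}|)$, so the CIFs may be unbounded.

**Shapes and lags.** Each $G_{j,i}:\{0,1,\dots\}\to\mathbb R$ is bounded, with $G_{j,i}(0)=0$ and $G_{j,i}(1)=1$. It need not be monotone. The lags lie in a known interval $[\phi_-,\phi_+]\subset(0,\infty)$.

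**Connection strengths.** The measurable function $\beta_{j,i}(t)$ is the effect of one isolated event of $j$ on $\log\lambda_i(t)$. Self-effects are allowed. We write

$$\mathcal I_{j,i}=\big[\inf_t\beta_{j,i}(t),\ \sup_t\beta_{j,i}(t)\big].$$

Under condition A4, each $\beta_{j,i}$ is identically zero, always at least $\theta$, or always at most $-\theta$. The last two cases define the edge sets $\mathcal E_+$ and $\mathcal E_-$, and $\mathcal E=\mathcal E_+\cup\mathcal E_-$. Let $\mathcal M(\theta)$ be the class of models satisfying A1–A4.

### A. Relation to Other Models

*Example 1:* In (1), suppose that $g$ is bounded, $g(0)=0$, and $g(1/\phi)>0$. Its predictable version is (2) with $G_{j,i}(m)=g(m/\phi)/g(1/\phi)$ and $\beta_{j,i}(t)\equiv\beta_{j,i}\,g(1/\phi)$. Thus every model covered by [1, Corollary 1] satisfies A1–A4 with suitable constants.

*Example 2:* Let the coefficient functions be random and exogenous, with any dependence across nodes. If they satisfy the conditions almost surely, our upper bounds apply by conditioning. This covers common input of Cox type.

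## III. Properties of a Two-Sided Lag Statistic

An event of $j$ at time $s$ stops acting on $i$ at time $s+\phi_{j,i}$. We look for the resulting jump at many scales at once. Put

$$\rho=\phi_-/2,\qquad D=\phi_++\rho,\qquad h(v)=v^{-1}\mathrm I(\varepsilon<v\le\rho),\qquad L=\log(\rho/\varepsilon),$$

where $0<\varepsilon<\rho$.

*Definition 1 (Two-Sided Lag Statistic):* Let $s_j(t)$ be the last event of $j$ strictly before $t$. For $\tau\in[\phi_-,\phi_+]$, set

$$S^\pm_{j,i}(\tau)=\int_0^T h\big(\pm\{t-s_j(t)-\tau\}\big)\,\mathrm I(s_j(t)\le T-D)\,\mathrm dN_i(t),\qquad \Delta_{j,i}(\tau)=\log\frac{S^-_{j,i}(\tau)}{S^+_{j,i}(\tau)}.$$

The integrand is zero if $j$ has no earlier event, and $\Delta_{j,i}(\tau)=0$ if either sum vanishes.

Both sums are of order at least $TL$. The fluctuations of the coefficients enter their difference through a truncated Hilbert transform. This operator is bounded on $L^2(\mathbb R)$ uniformly in $\varepsilon$, so those fluctuations contribute only $O(T)$.

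*Lemma 1 (Behavior at a Fixed Lag):* Assume A1–A3. There are constants $c,C>0$ with the following property. Let $T,L\ge C$, fix $(j,i)$ and $\tau$, and put $d=|\tau-\phi_{j,i}|$. With probability at least $1-C\exp(-c\varepsilon^2T)$:

(i) $\Delta_{j,i}(\tau)$ is within $C/L$ of the convex hull of $\mathcal I_{j,i}\cup\{0\}$;

(ii) if $d\le\varepsilon$, it is within $C/L$ of $\mathcal I_{j,i}$;

(iii) if $d>0$, then $|\Delta_{j,i}(\tau)|\le C/(dL)$.

Here and below, constants depend only on $\phi_\pm$ and on the bounds $B,W$ in A1–A2.

## IV. Parameter Estimation and Structure Learning

### A. The Estimator

For $\delta\in(0,1)$, set $n=T/\log(V/\delta)$ and $\varepsilon=\rho n^{-1/4}$. Let $\widehat\phi_{j,i}$ maximize $|\Delta_{j,i}(\tau)|$ over the grid $(\phi_-+\varepsilon\mathbb Z)\cap[\phi_-,\phi_+]$. For a threshold $\zeta>0$, define

$$\widehat\beta_{j,i}=\Delta_{j,i}(\widehat\phi_{j,i}),\qquad \widehat{\mathcal E}_\pm=\{(j,i):\pm\widehat\beta_{j,i}>\zeta\}.$$

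### B. Upper Bounds

*Theorem 1 (Uniform Estimation Error):* Assume A1–A3. There are constants $n_0,C$ such that, if $n\ge n_0$, then with probability at least $1-\delta$,

$$\max_{j,i\in\mathcal V}\operatorname{dist}\big(\widehat\beta_{j,i},\mathcal I_{j,i}\big)\le\frac{C}{\log n}.$$

*Corollary 1 (Network Recovery):* Assume A1–A4 with $\theta\in(0,1]$.

(i) Let $\zeta=\theta/2$ and $T\ge e^{C/\theta}\log(V/\delta)$. With probability at least $1-\delta$, we have $\widehat{\mathcal E}_\pm=\mathcal E_\pm$, and $|\widehat\phi_{j,i}-\phi_{j,i}|\le C/(\theta\log n)$ on every edge.

(ii) Let $\delta=e^{-\sqrt T}$ and $\zeta=(\log n)^{-1/2}$, which uses no knowledge of $\theta,B,W$. If $\theta$ is fixed, $T\to\infty$, and $\log V=o(T)$, then $\mathrm P(\widehat{\mathcal E}_+=\mathcal E_+,\ \widehat{\mathcal E}_-=\mathcal E_-)\to1$ uniformly over $\mathcal M(\theta)$.

*Remark 1:* By Example 1, part (ii) contains the recovery conclusion of [1], for a different estimator. The $\sqrt T$ rate of [1] can also be retained. Rescale their estimate as in Example 1 and project it onto the interval $\widehat\beta_{j,i}\pm(\log n)^{-1/2}$, with $\delta$ as in (ii). Under their assumptions, the projection is inactive with probability tending to one. Under A1–A3 alone, the distance of the projected estimate from $\mathcal I_{j,i}$ still tends to zero in probability.

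### C. Lower Bounds and Minimax Optimality

*Theorem 2 (Exponential Time Is Necessary):* There are constants $c,\theta_0>0$ such that, if $V\ge2$, $\theta\le\theta_0$, and $T\le e^{c/\theta}\log V$, then every estimator $\widetilde{\mathcal E}$ satisfies

$$\inf_{\mathcal M(\theta)}\mathrm P(\widetilde{\mathcal E}=\mathcal E)\le\exp(-\sqrt V/6)<0.8.\tag{3}$$

This holds already for networks of disjoint edges with constant strength $\theta$, a known common lag, and a known shape $G(m)=m\wedge 2K$, where the integer $K$ depends on $\theta$.

Let $T^*(\theta,V)$ be the infimum of the $T\ge\phi_+$ for which some estimator recovers $(\mathcal E_+,\mathcal E_-)$ with probability at least $0.9$ throughout $\mathcal M(\theta)$.

*Corollary 2 (Minimax Time and Rate):*

(i) For all $V\ge2$ and $\theta\le\theta_0$,
$$e^{c/\theta}\log V\le T^*(\theta,V)\le e^{C/\theta}\log V.$$

(ii) Consider the models satisfying A1–A3 whose connection strengths are constant in time, and let $T/\log V\ge C$. The smallest bound on $\max_{j,i}|\widetilde\beta_{j,i}-\beta_{j,i}|$ that an estimator can guarantee with probability $0.9$ lies between $c/\log(T/\log V)$ and $C/\log(T/\log V)$.

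The next result shows that large excursions of the baselines are not the cause of this cost.

*Theorem 3 (Bounded Baselines):* Restrict $\mathcal M(\theta)$ by $\sup_{i,t}|\beta_{0;i}(t)|\le B$, for any fixed $B>0$. There are constants $c,\theta_0>0$ such that (3) holds on this subclass whenever $V\ge2$, $\theta\le\theta_0$, and

$$T\le\exp\Big\{\frac{c}{\theta\log^4(1/\theta)}\Big\}\log V.$$

## V. Discussion

Arbitrary variation of the coefficients leaves the network recoverable in time logarithmic in its size. Its effect is on weak edges: the estimation error changes from $T^{-1/2}$ to $1/\log T$.

Three questions remain open. We do not identify the constant in the exponent of $T^*$. For bounded baselines, the exponents in our two bounds differ by a factor $\log^4(1/\theta)$. Finally, the lower bounds use a capped linear shape, one of the two families recommended in [1, (61)], with a cap that grows as $\theta\downarrow0$. We make no claim that every fixed shape is equally hard.

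## Appendix: Proofs of Main Results

### A. Notation and Standard Facts

The constants $c,C$ may change between occurrences. Put $\mu_i=\exp(\beta_{0;i})$ on $[0,T]$, and extend $\mu_i$ and $\beta_{j,i}$ by zero elsewhere. We use four standard facts.

**F1** [16]. If $H$ is predictable, $|H|\le b$, and $\int H^2\lambda_i\,\mathrm dt\le v$ almost surely, then $\mathrm P\{|\int H(\mathrm dN_i-\lambda_i\,\mathrm dt)|\ge x\}\le2\exp\{-x^2/(2v+2bx)\}$.

**F2** (Mecke formula [17]). For a Poisson process with intensity measure $\nu$, the expected sum of a function $f\ge0$ over ordered pairs of distinct points is $\int f\,\mathrm d\nu^{\otimes2}$.

**F3** (Harris inequality [17]). Decreasing events of a Poisson process are positively correlated.

**F4** [18]. For real $y$ with $|y|\ge r>0$, Lagrange interpolation writes every polynomial of degree at most $k$ as $f(y)=\sum_{m=0}^kc_mf(r\cos(m\pi/k))$. The $c_m$ depend only on $k$ and $y/r$, continuously in $y/r$, and $\sum_m|c_m|\le(2|y|/r)^k$.

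### B. Conditions

Fix $B,W>0$. Throughout, $T\ge\phi_+$.

**A1.** $T^{-1}\int_0^T\exp\{3|\beta_{0;i}(t)|\}\,\mathrm dt\le e^{3B}$ for every $i$.

**A2.** $\sum_jw_{j,i}\le W$ for every $i$, where $w_{j,i}=\sup_t|\beta_{j,i}(t)|\cdot\|G_{j,i}\|_\infty$.

**A3.** $\phi_{j,i}\in[\phi_-,\phi_+]$, $G_{j,i}(0)=0$, and $G_{j,i}(1)=1$ for all $j,i$.

**A4.** Each $\mathcal I_{j,i}$ equals $\{0\}$ or is contained in $[\theta,\infty)$ or $(-\infty,-\theta]$.

No smallness is required of $W$. We construct the process by thinning, as in [15]. Give each node $k$ an independent unit-rate Poisson process on $[0,T]\times(0,\infty)$, and accept its point $(t,u)$ when $u\le\lambda_k(t)$. Since $e^{-W}\mu_k\le\lambda_k\le e^W\mu_k$, all events of $k$ belong to the Poisson process $\Pi_k$ of times with $u\le e^W\mu_k(t)$. Points with $u\le e^{-W}\mu_k(t)$ are always accepted, and we call them *sure*.

### C. Proof of Lemma 1

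Drop the index $i$ from $\beta_{k,i},G_{k,i},\phi_{k,i},w_{k,i}$. For an event $s$ of $j$, let $s'$ be the next one, with $s'=\infty$ if there is none. Call $s$ *active* if $s\le T-D$ and $s'\ge s+\rho$. Active events are at least $\rho$ apart. Below, $\sum_s$ runs over active events, and $t_\pm=s+\tau\pm v$ for $v\in(\varepsilon,\rho]$. Note that $s+\rho\le t_\pm\le s+D$.

*Step 1: Compensators.* The integrands in Definition 1 are predictable and bounded by $1/\varepsilon$, and $\int_0^T\lambda_i\le CT$. The compensators are

$$\bar S^\pm=\sum_s\int_\varepsilon^\rho\lambda_i(t_\pm)\,\mathrm I(t_\pm\le s')\,\frac{\mathrm dv}v.$$

By F1, $|S^\pm-\bar S^\pm|\le T$ except with probability $4\exp(-c\varepsilon^2T)$.

*Step 2: Freezing the covariates.* On $\mathcal Y=\prod_k[-2\|G_k\|_\infty,2\|G_k\|_\infty]$, define

$$\Psi(t,y)=\mu_i(t)\exp\Big\{\sum_k\beta_k(t)y_k\Big\}.$$

For $t>s$, define $y^s(t)\in\mathcal Y$ by

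$$y^s_k(t)=G_k\big(N_k([t-\phi_k,t))\big)\quad(k\ne j),\qquad y^s_j(t)=G_j\big(1+N_j([t-\phi_j,s))\big)-1.$$

The last interval is empty if $t-\phi_j\ge s$. Using $G_j(0)=0$ and $G_j(1)=1$, we have

$$\lambda_i(t)=\Psi(t,y^s(t))\exp\{\beta_j(t)\mathrm I(t-s\le\phi_j)\},\qquad s<t\le s'.$$

Put $y_s=y^s(s+\tau)$ and $I_s=\mathrm I(s+\tau\le s')$. For $\omega\in\{0,1\}$, let

$$M^\pm=\sum_sI_s\int_\varepsilon^\rho\Psi(t_\pm,y_s)\,e^{\beta_j(t_\pm)\mathrm I(\tau\pm v\le\phi_j)}\frac{\mathrm dv}v,\qquad P^\pm_\omega=\sum_sI_s\int_\varepsilon^\rho\Psi(t_\pm,y_s)\,e^{\omega\beta_j(t_\pm)}\frac{\mathrm dv}v.$$

If $y^s_k(t_\pm)\ne y^s_k(s+\tau)$, then $\Pi_k$ has a point within distance $v$ of $s+\tau$ or $s+\tau-\phi_k$. When $k=j$, this point is not $s$. If $\mathrm I(t_\pm\le s')\ne I_s$, then $s'$ is within distance $v$ of $s+\tau$. Also,

$$|\Psi(t,y)-\Psi(t,y')|\le C\mu_i(t)\sum_kw_k\mathrm I(y_k\ne y'_k),\qquad y,y'\in\mathcal Y.$$

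Hence the integrands of $\bar S^\pm$ and $M^\pm$, with respect to $\mathrm dv/v$, differ by at most $C\mu_i(t_\pm)F_s(v)$, where

$$F_s(v)=\sum_k\{w_k+\mathrm I(k=j)\}\sum_{z\in\Pi_k,\ (k,z)\ne(j,s)}\ \sum_{b\in\{\tau,\tau-\phi_k\}}\mathrm I(|z-s-b|\le v).$$

*Step 3: The Hilbert transform.* Let $\mathcal Hf(x)=\int_\varepsilon^\rho\{f(x-v)-f(x+v)\}\,\mathrm dv/v$. Its Fourier multiplier has modulus $2|\int_\varepsilon^\rho\sin(uv)\,\mathrm dv/v|\le4$, because the sine integral takes values in $[0,2)$ on $[0,\infty)$. Thus $\|\mathcal Hf\|_2\le4\|f\|_2$.

Expanding the exponential in $\Psi$ gives $\sup_{y\in\mathcal Y}|\mathcal H\Psi(\cdot,y)|\le\Gamma$, where

$$\Gamma=\sum_{m\ge0}\frac1{m!}\sum_{k_1,\dots,k_m}\Big(\prod_{r=1}^m2\|G_{k_r}\|_\infty\Big)\big|\mathcal H(\mu_i\beta_{k_1}\cdots\beta_{k_m})\big|.$$

The function $\Gamma$ is deterministic, and $\|\Gamma\|_2\le4e^{2W}\|\mu_i\|_2\le C\sqrt T$. Multiplying $\Psi(t,y_s)$ by $e^{\beta_j(t)}$ adds one to the $j$th coordinate of $y_s$, and the resulting vector is still in $\mathcal Y$. So $s$ contributes at most $\Gamma(s+\tau)$ to $|P_\omega^--P_\omega^+|$.

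*Step 4: Summing the errors.* Let $e_s$ be the sum of the absolute contributions of $s$ to the four differences $\bar S^\pm-M^\pm$ and $P^-_\omega-P^+_\omega$. Steps 2 and 3 give $e_s\le Cq_s$, where

$$q_s=\Gamma(s+\tau)+\int_\varepsilon^\rho\{\mu_i(t_-)+\mu_i(t_+)\}F_s(v)\frac{\mathrm dv}v.$$

This quantity is defined for every $s\in\Pi_j$ and depends only on the processes $\Pi_k$ in $[s-D,s+D]$. By F2, Hölder's inequality, and A1–A2,

$$\mathrm E\sum_{s\in\Pi_j}q_s\le C\|\mu_j\|_2\|\Gamma\|_2+C\|\mu_j\|_3\|\mu_i\|_3\max_k\|\mu_k\|_3\int_\varepsilon^\rho2v\,\frac{\mathrm dv}v\le CT.$$

Each block $[m\rho,(m+1)\rho)$ contains at most one active event. For that event, $e_s\le Ca_m/\varepsilon$, where $a_m=\int_{m\rho}^{(m+1)\rho+D}\mu_i$. Since $\sum_ma_m^2\le CT$, the blocks with $a_m>1/\varepsilon$ contribute at most $CT$ in total. Every other block contributes at most $CQ_m$, where

$$Q_m=\varepsilon^{-2}\wedge\sum_{s\in\Pi_j\cap[m\rho,(m+1)\rho)}q_s.$$

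The $Q_m$ are independent within each residue class modulo $\lceil2D/\rho\rceil+2$. Since $e^x\le1+2x$ on $[0,1]$, each class satisfies $\mathrm E\exp(\varepsilon^2\sum Q_m)\le\exp(2\varepsilon^2\sum\mathrm EQ_m)$. Markov's inequality now shows that, except with probability $C\exp(-\varepsilon^2T)$,

$$|\bar S^\pm-M^\pm|\le CT,\qquad|P_\omega^--P_\omega^+|\le CT.\tag{4}$$

*Step 5: Size of the main terms.* Choose $\lfloor T/(2D)\rfloor$ disjoint intervals of length $2D$ in $[0,T]$. By A1, at least half of these intervals $J$ satisfy $\int_J(\mu_j+\mu_j^{-1}+\mu_i^{-1})\le C_1$, for a suitable constant $C_1$.

For such a $J$, let $J'$ be the set of $s$ in its first half with

$$\int_\varepsilon^\rho\mu_i(s+\tau-v)^{-1}\frac{\mathrm dv}v\le\frac{2C_1L}D.$$

By Fubini's theorem and Markov's inequality, $J'$ has length at least $D/2$. The Cauchy–Schwarz inequality then gives $\int_{J'}\mu_j\ge c$, and $\int_\varepsilon^\rho\mu_i(t_-)\,\mathrm dv/v\ge cL$ for $s\in J'$.

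With probability at least $c$, independently over $J$, the process $\Pi_j$ has exactly one point in $J$, and that point is sure and lies in $J'$. Such a point is active and has $I_s=1$. A Chernoff bound gives $P_0^-\ge cTL$, except with probability $e^{-cT}$.

*Step 6: Conclusion.* For large $L$, (4) also gives $P_0^+\ge cTL$. The quantities $M^\pm$ and $P_1^\pm$ are within a factor $e^W$ of $P_0^\pm$. Therefore

$$\Delta_{j,i}(\tau)=\log(M^-/M^+)+O(1/L),\qquad\log(P^-_\omega/P^+_\omega)=O(1/L).$$

If $\tau\ge\phi_j$, then $M^+=P_0^+$, so $\Delta_{j,i}(\tau)=\log(M^-/P_0^-)+O(1/L)$. If $\tau<\phi_j$, then $M^-=P_1^-$, so $\Delta_{j,i}(\tau)=\log(P_1^+/M^+)+O(1/L)$.

In either case, the ratio is a weighted average of terms equal to $1$ for $v<d$ and to a value of $e^{\beta_j}$ for $v>d$. This proves (i) and (ii). The windows of the active events have bounded overlap, so the normalized weight of $\{v>d\}$ is at most $Cd^{-1}\int\mu_i/(TL)\le C/(dL)$. Since $d\le\phi_+$, this proves (iii). □

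### D. Proofs of Theorem 1 and Corollary 1

Here $L=\frac14\log n$, and there are at most $CV^2n^{1/4}$ triples $(j,i,\tau)$. The conclusions of Lemma 1 hold for all of them, except with probability $CV^2n^{1/4}(V/\delta)^{-c\sqrt n}$. As $V/\delta\ge2$, this is at most $\delta$ for $n\ge n_0$.

Write $\mathcal I_{j,i}=[a,b]$ and $r=C/L$. If $a\le0\le b$, Lemma 1(i) proves the theorem. Suppose $a>0$; the case $b<0$ is symmetric. Part (i) gives $\widehat\beta_{j,i}\in[-r,b+r]$. Some grid point is within $\varepsilon$ of $\phi_{j,i}$, so part (ii) gives $|\widehat\beta_{j,i}|\ge a-r$. If $\widehat\beta_{j,i}\ge0$, its distance from $[a,b]$ is at most $r$. Otherwise $a\le2r$, and the distance is at most $3r$. This proves Theorem 1.

In Corollary 1(i), the error is below $\theta/2$, so thresholding is exact. On each edge $|\widehat\beta_{j,i}|\ge\theta/2$, and Lemma 1(iii) bounds the lag error. In part (ii), $n\to\infty$, so eventually $C/\log n<\zeta<\theta-C/\log n$. □

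### E. Reduction of the Lower Bounds to Two Nodes

Fix $\phi=\phi_-$, an integer $K$ with $2K\theta\le W$, and $G(m)=m\wedge2K$. We consider two-node models under two hypotheses. Under hypothesis $0$ there is no edge. Under hypothesis $1$ the only edge is $\beta_{1,2}\equiv\theta$. For each hypothesis we will construct a prior on admissible baselines, such that the mixture densities $p_0,p_1$ of the data satisfy

$$\int p_0\wedge p_1\ge\exp(-C_2e^{-c_2K}T).\tag{5}$$

*Lemma A.1:* If (5) holds, $K$ exceeds a constant, and $T\le e^{c_2K/2}\log V$, then (3) holds.

*Proof:* The right side of (5) is at least $V^{-1/2}$. Form $m=\lfloor V/2\rfloor\ge V/3$ disjoint pairs, leaving any remaining node isolated with unit rate. Independently for each pair, choose a hypothesis by a fair coin and draw baselines from its prior. The Bayes probability of identifying all the coins is

$$\Big(\tfrac12\int p_0\vee p_1\Big)^m=\Big(1-\tfrac12\int p_0\wedge p_1\Big)^m\le e^{-\sqrt V/6}.\qquad\square$$

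A *cell of level $\ell$* is an interval $[m\phi2^{-\ell},(m+1)\phi2^{-\ell})$ with $m\in\mathbb Z$. The left and right halves of a cell $J$ are $J^-$ and $J^+$. If $s,t$ lie in the same level-$0$ cell but in different level-$K$ cells, then

$$\mathrm I(s<t)=\sum_{J:\ 0\le\text{level}(J)<K}\mathrm I(s\in J^-)\,\mathrm I(t\in J^+).\tag{6}$$

### F. Proof of Theorem 2

Let $K=\lfloor\eta/\theta\rfloor$, where the small constant $\eta\le\min(W/2,1/72)$ is fixed in Step 2.

*Step 1: Dyadic features.* Index coordinates by a symbol $*$ and by the cells $J\subset[0,\phi)$ of levels below $K$. For $s,t\in[0,\phi)$, define vectors by

$$\begin{aligned}x_*(s)&=1,&x_J(s)&=\mathrm I(s\in J^-),\\ z_*(t)&=0,&z_J(t)&=\mathrm I(t\in J^+),\\ z_*(t+\phi)&=1,&z_J(t+\phi)&=-\mathrm I(t\in J^+).\end{aligned}$$

Set $z=0$ outside $[0,2\phi)$. By (6),

$$\langle x(s),z(t)\rangle=\mathrm I(t-\phi\le s<t),\tag{7}$$

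unless $t$ or $t-\phi$ shares a level-$K$ cell with $s$. For a finite set $S$, write $x(S)=\sum_{s\in S}x(s)$.

Let $u$ be any of the three maps $x(\cdot)$, $z(\cdot)$, $z(\cdot+\phi)$ on $[0,\phi)$, and let $s_1,\dots,s_m$ be independent and uniform there. We claim that

$$\mathrm E\exp\Big(\alpha\Big\|\sum_{r\le m}u(s_r)\Big\|^2\Big)\le e^{7\alpha Km}\qquad\text{for }m\le K,\ \ 0\le\alpha\le\frac1{4K}.\tag{8}$$

Indeed, $\|u(s)\|^2\le K+1$ and $\langle u(s),u(s')\rangle\le1+d(s,s')$, where $d(s,s')$ counts the levels $\ell\ge0$ at which $s,s'$ share a cell. For uniform $s$ and fixed $s'$, we have $\mathrm P(d=r)=2^{-r}$ for $r\ge1$. Hence $\mathrm Ee^{a(1+d)}\le e^{5a}$ for $0\le a\le1/2$, by checking $a=1/2$ and using log-convexity. Jensen's inequality gives

$$\mathrm E_{s_r}\exp\Big[2\alpha\sum_{r'<r}\{1+d(s_r,s_{r'})\}\Big]\le e^{10\alpha(r-1)}.$$

Integrating $s_m,\dots,s_1$ in turn bounds the left side of (8) by $\exp\{\alpha m(K+1)+5\alpha m^2\}$, which proves the claim.

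*Step 2: Admissible baselines.* Let $\gamma$ be the law of a centered Gaussian vector $\xi$ with independent coordinates of variance $\theta$. Choose $\kappa>0$ so that

$$\kappa':=\kappa+\sqrt{\kappa(2+\kappa)}\le\min\{1,(e^{3B}-1)/2\}.$$

Let $\mathcal A$ be the set of $\xi$ such that $\phi^{-1}\int_0^\phi e^{\pm6\langle\xi,u(s)\rangle}\mathrm ds\le1+\kappa$ for both signs and all three maps $u$. By (8) with $\alpha=18\theta$, the $K$th moment of each of these averages is at most $e^{126\eta K}$. Choose $\eta$ with $126\eta\le\frac12\log(1+\kappa)$. Markov's inequality gives

$$\gamma(\mathcal A^c)\le6(1+\kappa)^{-K/2}.$$

For $\xi\in\mathcal A$, the average of $e^{6|\langle\xi,u\rangle|}$ is at most $1+\kappa'$. This follows from $e^{|y|}=\cosh y+\{(\cosh y-1)(\cosh y+1)\}^{1/2}$ and the Cauchy–Schwarz inequality.

Given $\xi_m,\xi'_m\in\mathcal A$ for $0\le m<\lceil T/\phi\rceil$, define

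$$\beta_{0;1}(m\phi+s)=\langle\xi_m,x(s)\rangle\quad(0\le s<\phi),\qquad\beta_{0;2}(t)=\sum_m\langle\xi'_m,z(t-m\phi)\rangle.$$

At most two terms of the sum are present on each block $[m\phi,(m+1)\phi)$. By the Cauchy–Schwarz inequality, the block averages of $e^{3|\beta_{0;i}|}$ are at most $1+\kappa'$. Thus $\int_0^T(e^{3|\beta_{0;i}|}-1)\le2\kappa'T$, and A1 holds.

*Step 3: The priors on one block.* Let

$$\nu(\mathrm d\xi)\propto\mathrm I(\xi\in\mathcal A)\exp\Big\{\int_0^\phi e^{\langle\xi,x(s)\rangle}\mathrm ds\Big\}\gamma(\mathrm d\xi).$$

The pairs $(\xi_m,\xi_m')$ are independent across blocks. Drop the index $m$, and let $S$ be the events of node 1 in the block, translated to $[0,\phi)$.

- Under hypothesis $0$, draw $\xi\sim\nu$, set $\xi'=\xi$, and put $Y=\xi'$.
- Under hypothesis $1$, draw $\xi\sim\nu$ and $\xi'\sim\gamma(\cdot\mid\mathcal A)$ independently, and put $Y=\xi'+\theta x(S)$.

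Let $Q=\sum_{r\ge0}\mathrm ds_1\cdots\mathrm ds_r/r!$ be the reference measure on finite subsets of $[0,\phi)$. The exponential factor in $\nu$ cancels the normalizing factor of the Poisson likelihood. So under hypothesis $0$, the law of $(S,Y)$ is proportional to

$$\mathfrak m_0=\mathrm I(y\in\mathcal A)\,e^{\langle y,x(S)\rangle}Q(\mathrm dS)\gamma(\mathrm dy).$$

Under hypothesis $1$, it is proportional to the image $\mathfrak m_1$ of $\mathrm I(\xi,\xi'\in\mathcal A)\,e^{\langle\xi,x(S)\rangle}Q(\mathrm dS)\gamma(\mathrm d\xi)\gamma(\mathrm d\xi')$.

Without the indicators, both measures equal

$$\mathfrak m=e^{\langle y,x(S)\rangle}Q(\mathrm dS)\gamma(\mathrm dy).$$

This is because $\int e^{\langle\xi,x\rangle}\gamma(\mathrm d\xi)=e^{\theta\|x\|^2/2}$, while the translate of $\gamma$ by $\theta x$ has $\gamma$-density $e^{\langle y,x\rangle-\theta\|x\|^2/2}$.

On $\{|S|\le K\}$, the measure $\mathfrak m-\mathfrak m_\omega$ is positive. By the Cauchy–Schwarz inequality and (8), its mass there is at most

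$$\sqrt{2\gamma(\mathcal A^c)}\int_{|S|\le K}e^{\theta\|x(S)\|^2}Q(\mathrm dS)\le\sqrt{2\gamma(\mathcal A^c)}\,\exp(\phi e^{7\eta})\le Ce^{-cK}.$$

Also $\mathfrak m_\omega(|S|>K)\le\sum_{r>K}(2\phi)^r/r!\le Ce^{-K}$, and $\mathfrak m(S=\varnothing)=1$. After normalization, both laws are therefore within total variation distance $Ce^{-cK}$ of the normalized restriction of $\mathfrak m$ to $\{|S|\le K\}$.

*Step 4: Coupling the records.* Couple the two hypotheses independently over blocks. With probability at least $(1-Ce^{-cK})^{\lceil T/\phi\rceil}$, all pairs $(S_m,Y_m)$ agree and all $|S_m|\le K$.

On this event, the records of node 1 agree and the cap in $G$ is inactive. By (7), both versions of $\log\lambda_2(t)$ equal $\sum_m\langle Y_m,z(t-m\phi)\rangle$ outside a set of length at most $4K2^{-K}T$. Both intensities have squared $L^2$ norm at most $CT$, so their $L^1$ distance is at most $CT(K2^{-K})^{1/2}$.

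Given the baselines and node 1, node 2 is a Poisson process. Common thinning makes its two records agree with probability at least $\exp\{-CT(K2^{-K})^{1/2}\}$. This proves (5) for large $K$, and Lemma A.1 completes the proof. □

### G. Proof of Theorem 3

The Gaussian priors above are not bounded uniformly in $K$. We replace them by bounded priors whose moments match exactly on configurations without tight clusters. The first lemma is a pointwise form of the weighted Bernstein inequality of [14], proved here for completeness.

*Lemma A.2:* For each $k\ge1$, there is a signed measure $\sigma_k$ on $[-k,k]$ such that $f'(0)=\int f\,\mathrm d\sigma_k$ for all real polynomials of degree at most $k$, and $\int e^{|y|}\,\mathrm d|\sigma_k|\le e^7\log(8k)$.

*Proof:* Suppose $|f(y)|\le e^{|y|}$ on $[-k,k]$. By F4, $\log|f(y)|\le k+k\log(2|y|/k)$ for $|y|>k$. Put $r=1/\log(8k)<1/2$. For non-real $w$ with $|w|=r$, the subharmonic function $\log|f|$ is bounded at $w$ by its half-plane Poisson integral. The Poisson kernel is at most $4r/(\pi y^2)$ on $|y|>2r$. Hence

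$$\log|f(w)|\le2r+\frac{8r}\pi\{\log(k/r)+2\}\le1+\frac{16}\pi<7.$$

Cauchy's estimate gives $|f'(0)|\le e^7/r$. The Hahn–Banach and Riesz theorems now supply $\sigma_k$. □

Let $E$ be a finite set. For a multiset $X$ in $E$ and $u\in\mathbb R^E$, write $u(X)=\sum_{x\in X}u(x)$. For a signed measure $\pi$ on $\mathbb R^E$, write $\widehat\pi(X)=\int e^{u(X)}\pi(\mathrm du)$. A function $H$ has *weight at most $b$* if it is a finite sum

$$H(X)=\sum_mc_m\,\xi_m(X)\,\xi'_m(X),\qquad\sum_m|c_m|\le b,\qquad\|\xi_m\|_\infty,\|\xi'_m\|_\infty\le1.$$

*Lemma A.3 (Exact Matching With Bounded Priors):* Let $0<a\le1$, and let $H$ have weight at most $b$, where $bk\log^2(8k)\le a^2/(16e^7)^2$. Then there are nonzero finite positive measures $\pi_0,\pi_1$ on $\{\|u\|_\infty\le2a\}$ such that

$$\widehat\pi_0(X)=e^{H(X)}\,\widehat\pi_1(X)\qquad\text{whenever }|X|\le k.$$

*Proof:* Write $\pi\simeq\pi'$ when the transforms agree for $|X|\le k$. The norm $\|\pi\|_*=\int\exp(8k\|u\|_\infty/a)\,\mathrm d|\pi|$ is submultiplicative under convolution.

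*Unbounded measures.* For $\|\xi\|_\infty\le1$, apply Lemma A.2 to $f(y)=\prod_{x\in X}\{1+ay\xi(x)/(16k)\}$. For $|y|\le k$, the logarithm of each factor has modulus at most $a|y|/(8k)$. So $\xi(X)$ is, for $|X|\le k$, the transform of a signed measure of norm at most $16e^7k\log(8k)/a$.

Taking convolutions and sums gives $H=\widehat\nu$ for $|X|\le k$, with $\|\nu\|_*\le k$. Let $\nu=\nu_0-\nu_1$ be the Jordan decomposition, and put $\alpha_\omega=\sum_{m\ge0}\nu_\omega^{*m}/m!$. Then $\widehat\alpha_0=e^H\widehat\alpha_1$ and $\|\alpha_\omega\|_*\le e^k$. Write

$$\alpha_\omega=\delta_0+\alpha'_\omega+\alpha''_\omega,$$

where $\delta_0$ is the unit mass at zero, and $\alpha_\omega',\alpha_\omega''$ are positive measures on $\{\|u\|_\infty\le a\}$ and its complement, respectively.

*Moving the tails inward.* Let $\|u_0\|_\infty\le a$ and $\|u\|_\infty=ar$ with $r>1$. Put $v=e^{u_0+u}-1$, so that $\|v\|_\infty\le2are^{2r}$. Then $e^{(u_0+u)(X)}$ is the value at $y=1$ of the polynomial $\prod_{x\in X}\{1+yv(x)\}$. For $|y|\le(4re^{2r})^{-1}$, we have $\|\log(1+yv)\|_\infty\le a$.

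By F4, the unit mass at $u_0+u$ is thus equivalent to a signed measure on $\{\|\cdot\|_\infty\le a\}$. This measure depends measurably on $(u_0,u)$, and its total variation is at most $(8re^{2r})^k\le e^{5kr}$. Moreover,

$$\int e^{5kr}\,\mathrm d\alpha''_\omega\le e^{-3k}\|\alpha_\omega\|_*\le e^{-2k}<\tfrac14.$$

So for every finite positive measure $\vartheta$ on this ball, $\vartheta*\alpha''_\omega$ is equivalent to a signed measure on the same ball whose total variation is at most a quarter of the mass of $\vartheta$.

*Absorbing the negative parts.* Start from $\vartheta_0=\delta_0$. Recursively, write $\vartheta_m*\alpha''_\omega\simeq\chi^+_{m,\omega}-\chi^-_{m,\omega}$ by the Jordan decomposition of the measure just constructed, and set $\vartheta_{m+1}=\chi^-_{m,0}+\chi^-_{m,1}$. The mass of $\vartheta_m$ is at most $2^{-m}$. With $\vartheta=\sum_m\vartheta_m$,

$$\vartheta*\alpha_\omega\simeq\delta_0+\vartheta*\alpha'_\omega+\sum_m(\chi^+_{m,\omega}+\chi^-_{m,1-\omega})=:\pi_\omega.$$

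These measures are positive and supported on $\{\|u\|_\infty\le2a\}$. Since $\widehat\pi_\omega=\widehat\vartheta\,\widehat\alpha_\omega$ for $|X|\le k$, the lemma follows. □

We now prove Theorem 3. Let $K=2^R$ be the largest power of two with $\theta K\log^4(8K)\le\eta$, for a small constant $\eta\le W/2$. For small $\theta$, we have $K\ge c/\{\theta\log^4(1/\theta)\}$. It remains to establish (5).

*Step 1: Good configurations.* Put $\Lambda=e^{B+W}$. Let $S$ be the events of node 1. Generate node 2 by keeping each point $t$ of an independent rate-$\Lambda$ Poisson process $U$ on $[0,T]$ with probability $\lambda_2(t)/\Lambda$. Revealing $U$ can only decrease the overlap in (5), so we include it in the data.

Let $k_\ell=\lceil K/(\ell+1)\rceil$, so that $k_0=K$ and $k_K=1$. Call $(S,U)$ *good* if, for both shifts $\sigma\in\{0,\phi\}$ and all $0\le\ell\le K$, each level-$\ell$ cell contains at most $k_\ell$ points of $S+\sigma$ and $U$ together. Subsets of good configurations are good, and the cap in $G$ is inactive on them.

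For any baselines bounded by $B$, we may enlarge $S$ to a rate-$\Lambda$ Poisson process. With $A=2\Lambda\phi$, the probability of a violation for a given shift within a given level-$0$ cell is at most

$$\sum_{\ell=0}^K2^\ell\frac{(A2^{-\ell})^{k_\ell+1}}{(k_\ell+1)!}\le e^{2A}\sum_{\ell=0}^K2^{-(\ell+1)k_\ell}\le e^{2A}(K+1)2^{-K}=:q.$$

By F3, for large $K$,

$$\mathrm P(\text{good})\ge(1-q)^{2(T/\phi+2)}\ge\exp(-Ce^{-cK}T).\tag{9}$$

*Step 2: Decomposing the interaction.* Let

$$H(S,U)=\sum_{t\in U}|S\cap[t-\phi,t)|=\#\{(s,t):s<t\}-\#\{(s,t):s+\phi<t\}.$$

For a cell $J$, put $H^\sigma_J=|(S+\sigma)\cap J^-|\cdot|U\cap J^+|$. On good configurations, (6) gives

$$H(S,U)=\sum_{0\le\text{level}(J)<K}(H^0_J-H^\phi_J)+\sum_{\text{level}(I)=0}|(S+\phi)\cap I|\cdot|U\cap I|.\tag{10}$$

The last sum is the net contribution of the pairs that are ordered by their level-$0$ cells.

Set $\ell_0=0$ and $\ell_r=2^{r-1}$ for $1\le r\le R+1$. Form a group for each triple $(\sigma,r,I)$, where $0\le r\le R$ and $I$ is a cell of level $\ell_r$ meeting $[0,T+\phi]$. It collects the signed terms $H_J^\sigma$ of (10) with $J\subset I$ and $\ell_r\le\text{level}(J)<\ell_{r+1}$. Each term of the last sum in (10) joins the group $(\phi,0,I)$.

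A group is a function of a multiset $X$ in $E$, where $E$ consists of two copies of the level-$K$ cells of $I$, one for $S+\sigma$ and one for $U$. On good configurations, $|X|\le k_{\ell_r}$. For the cells $J\subset I$ of a single level and independent uniform signs $\epsilon_J$,

$$\sum_JH_J^\sigma=\mathrm E\Big[\Big(\sum_J\epsilon_J|(S+\sigma)\cap J^-|\Big)\Big(\sum_J\epsilon_J|U\cap J^+|\Big)\Big].$$

So each level has weight at most one. After multiplication by $\theta$, a group has weight at most $b=2\theta(\ell_r+1)$, and $bk_{\ell_r}\le4\theta K$.

Take $a=(1\wedge B)/\{4(R+1)\}$. For small $\eta$, Lemma A.3 applies to every group. Form the products over groups of the resulting measures, and add the corresponding functions $u$. Evaluating the first copies at $s+\sigma$ defines $\beta_{0;1}(s)$, and evaluating the second copies at $t$ defines $\beta_{0;2}(t)$. Each time point receives at most $2(R+1)$ terms of size at most $2a$, so both log-baselines are bounded by $B$.

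We obtain nonzero finite positive measures $\pi_0,\pi_1$ on baselines such that, for all good $(S,U)$,

$$Z_0(S,U)=e^{\theta H(S,U)}Z_1(S,U),\qquad Z_\omega(S,U)=\int\prod_{s\in S}\mu_1(s)\prod_{t\in U}\mu_2(t)\,\mathrm d\pi_\omega.\tag{11}$$

*Step 3: Comparing the mixtures.* Under hypothesis $\omega$, use the prior proportional to $\exp(\int_0^T\mu_1)\,\mathrm d\pi_\omega$. The likelihood of $(S,U,N_2)$, with respect to a fixed reference measure, is

$$e^{-\int_0^T\mu_1}\prod_{s\in S}\mu_1(s)\prod_{t\in N_2}\frac{\lambda_2(t)}\Lambda\prod_{t\in U\setminus N_2}\Big(1-\frac{\lambda_2(t)}\Lambda\Big).$$

Expand the last product and integrate over the prior. On good configurations,

$$p_\omega\propto\sum_{N_2\subseteq U'\subseteq U}(-1)^{|U'\setminus N_2|}\Lambda^{-|U'|}e^{\omega\theta H(S,U')}Z_\omega(S,U').$$

By (11), $p_0$ is a constant multiple of $p_1$ on the good set. One density therefore dominates the other on that whole set, and $\int p_0\wedge p_1$ is at least the smaller of its two probabilities. Now (9) gives (5), and Lemma A.1 completes the proof. □

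### H. Proof of Corollary 2

The upper bounds follow from Corollary 1(i) and Theorem 1 with $\delta=0.1$, since $\log(10V)\le5\log V$. The lower bound in (i) is Theorem 2.

For the lower bound in (ii), apply Theorem 2 with $\theta=c/\log(T/\log V)$. Its models have constant strengths in $\{0,\theta\}$. An estimator with maximal error below $\theta/2$ would recover the network by thresholding, and (3) shows that this cannot happen with probability $0.9$ for all of them. □
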